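\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\err}{err}

\title{Goldreich's Generators over Non-Binary Alphabets Can Fool Low-Degree Polynomials at the Optimal Stretch Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldreich's generator applies a fixed local function to $m$ tuples of $k$ out of $n$ seed symbols. For random tuples and a binary seed, linear tests limit the stretch exponent to about $k/3$. Mori, Koshiba, Watanabe and Yamamoto observed that this obstruction need not apply to non-binary local functions whose inverse images are maximum distance separable (MDS) codes. We show that it can be avoided, and against a much larger class of tests. For all constants $3\le r\le k$, we construct a local function on a constant alphabet whose inverse images are MDS codes of dimension $r-1$. For $m\le n^{r/2-\epsilon}$, the resulting random generator with high probability fools all polynomials over $\F_2$ of degree up to $\sqrt{c\log n}$ with negligible error, where $c>0$ is a constant. The exponent $r/2$ is optimal. For one-bit outputs, four letters suffice for the exponent $k/2$, and that generator also fools polynomials of constant degree over every fixed prime field. The result over $\F_2$ also holds for the binary XOR-MAJ generator at any fixed polynomial stretch, when both arities are sufficiently large constants. All results are unconditional, and they concern polynomial tests rather than general efficient algorithms.
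\end{abstract}

\section{Introduction}
Goldreich's construction~\cite{Gol} is the main candidate for a pseudorandom generator with constant locality $k$ and polynomial stretch. Much of the unconditional evidence for it concerns linear tests. Mossel, Shpilka and Trevisan~\cite{MST} constructed small-bias generators with $n^{\Omega(\sqrt k)}$ outputs from $n$ seed bits. Applebaum, Bogdanov and Rosen~\cite{ABR} classified the predicates that give small bias at stretch $n^{1+\epsilon}$. O'Donnell and Witmer~\cite{OW} reached $n^{3/2-\epsilon}$ with locality five. Applebaum and Lovett~\cite{AL} reached $n^{\Omega(k)}$, proved lower bounds for algebraic refutation, and proposed the XOR-MAJ predicate.

These results have two limitations. The first is the stretch. A highly independent binary predicate has low degree, so on a random graph linear tests restrict the exponent to $\frac12\lfloor\frac23k\rfloor$~\cite{MST,OW}, although the birthday bound would allow $k/2$. Mori, Koshiba, Watanabe and Yamamoto~\cite{MKWY} pointed out that on a larger alphabet maximal independence does not force a local function to be affine. They introduced local functions with MDS inverse image and determined the threshold of a linear programming attack on them. This leaves open whether such functions can resist even linear tests up to the birthday bound. (Local generators on large alphabets were later used for obfuscation~\cite{LT}.)

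The second limitation is the class of tests. Viola~\cite{Vio} proved that a sum of $d$ independent small-bias generators fools polynomials of degree $d$. This covers sparse linear equations with independent noise (see~\cite[Theorem~12]{BLRS}). For a deterministic generator, however, it makes each output read a number of seed bits proportional to $d$. The recent generators of Chattopadhyay et al.~\cite{CHLLTV} fool much higher degrees but do not have constant locality. To our knowledge, no fixed local function was known to fool all constant degrees at polynomial stretch.

In this paper, we address both limitations. For all $3\le r\le k$, we give a local function with MDS inverse image of dimension $r-1$ whose random generator with $n^{r/2-\epsilon}$ outputs fools polynomials over $\F_2$ of degree up to a constant multiple of $\sqrt{\log n}$. The test may depend arbitrarily on the graph. A simple function with four input letters and one output bit attains $n^{k/2-\epsilon}$, so locality three gives $n^{3/2-\epsilon}$ outputs. The method also applies to XOR-MAJ.

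The proof has two parts. First, the bias of a low-degree polynomial of the seed is reproduced by resampling a small set $V$ of variables, however the other variables are fixed. We may therefore fix those variables to sparse, highly atypical values of our choice. Second, many such choices merely add a constant vector to the output. Using a peeling order, we show that no nonzero polynomial of degree $n^{\Omega(1)}$ vanishes on all these vectors. It follows that any vector, and hence a uniformly random one, can be added to the outputs not determined by $V$ with almost no change in the bias.

\section{Pseudorandom generators and local functions}
\subsection{Goldreich's generator and polynomial tests}
A graph consists of $m$ \emph{constraints}, each an ordered $k$-tuple of distinct \emph{variables} from $[n]$. We write $\partial a$ for the set of variables of a constraint $a$, and $\partial T:=\bigcup_{a\in T}\partial a$. For $x\in\Sigma^n$, let $x^{(a)}\in\Sigma^k$ be the tuple read by $a$. A local function $f\colon\Sigma^k\to\Gamma$ defines the generator
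\[
G\colon\Sigma^n\to\Gamma^m,\qquad G(x):=(f(x^{(a)}))_{a\in[m]}.
\]
In our constructions, $\Sigma$ and $\Gamma$ are vector spaces over $\F_2$, and symbols are regarded as bit strings. A different binary encoding changes degrees only by a constant factor. Logarithms are to base two.

\begin{definition}[Fooling polynomials]
The generator $G$ \emph{fools degree $d$ with error $\eta$} if
$|\Pr(P(G(X))=1)-\Pr(P(U)=1)|\le\eta$
for every polynomial $P\colon\Gamma^m\to\F_2$ of degree at most $d$, where $X$ and $U$ are uniform on $\Sigma^n$ and $\Gamma^m$.
\end{definition}

\subsection{$(r-1)$-wise independence and MDS codes}
The next notions are those of~\cite{MKWY}, with an arbitrary output alphabet allowed in the first.

\begin{definition}
A local function $f$ is \emph{$j$-wise independent} if, for uniform inputs, its value is uniform conditioned on any $j$ of them. Let $l:=k-r+1$. A function $f\colon\Sigma^k\to\Sigma^l$ has \emph{MDS inverse image of dimension $r-1$} if fixing any $r-1$ inputs leaves a bijection from the other $l$ inputs to $\Sigma^l$.
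\end{definition}

The second property implies $(r-1)$-wise independence and rules out $r$-wise independence. For $r=k$ it gives the uniquely extendible constraints of~\cite{CM}. We study three local functions. Each comes with a parameter $r\ge3$ and is $(r-1)$-wise independent.

\begin{example}[Four letters]\label{ex:four}
Let $r=k\ge3$, $\Sigma=\F_2^2$ and $\Gamma=\F_2$. Write $x_i=(z_i,s_i)$ and put
\[
f(x):=z_1+\dots+z_k+\I\{\text{at least $\lceil k/2\rceil+1$ of the $s_i$ equal $1$}\}.
\]
\end{example}

\begin{example}[XOR-MAJ~\cite{AL}]\label{ex:maj}
Let $\Sigma=\Gamma=\F_2$ and $k=k_1+k_2$, where $k_1\ge r$ and $k_2\ge2r+4$. Put
\[
f(x):=x_1+\dots+x_{k_1}+\I\{\text{more than half of the last $k_2$ inputs equal $1$}\}.
\]
\end{example}

The third function modifies a linear map by switching, a standard way to obtain nonlinear MDS codes (see~\cite{Pot}).

\begin{example}[Switched Reed--Solomon map]\label{ex:mds}
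Let $3\le r\le k$, and let $\F$ be a finite field of characteristic two with $|\F|\ge k$. Let $H$ be an $l\times k$ parity-check matrix of a Reed--Solomon code of length $k$ and dimension $r-1$. Any $l$ columns of $H$ are independent. A nonzero combination of its rows has at least $r$ nonzero entries, and these sum to zero because the code contains the all-one word.

Put $\Sigma:=\F^b$ and $\Gamma:=\Sigma^l$, and fix an $\F_2$-basis of $\Sigma$. A \emph{type} is a vector $\tau\in\Gamma$ whose only nonzero coordinate is a basis element $g$. Its \emph{line} is $L_\tau:=\F g\subseteq\Sigma$. The types form an $\F_2$-basis of $\Gamma$. For each type choose two cosets $X_{\tau,1},X_{\tau,2}$ of $L_\tau$, so that all chosen cosets are disjoint from each other and from all the lines. Call the symbols in these cosets \emph{special}. The lines and cosets contain $O(b)$ points in total, whereas each line has $|\F|^{b-1}$ cosets. Thus, for a large constant $b$, a greedy choice succeeds and
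\begin{equation}\label{eq:special}
\text{the fraction of special symbols is less than }1/(|\F|^k+k).
\end{equation}
The \emph{$\tau$-weight} of a symbol is $j$ if it lies in $X_{\tau,j}$ and is zero otherwise. The type $\tau$ \emph{fires} at $x\in\Sigma^k$ if the total $\tau$-weight of $x$ exceeds $k$. At most one type fires, since all weights together are at most $2k$. Let $\Theta(x)$ be that type, or $0$ if none fires, and put
\[
f(x):=Hx+\Theta(x).
\]
\end{example}

\begin{lemma}
The function in Example~\ref{ex:mds} has MDS inverse image of dimension $r-1$.
\end{lemma}
\begin{proof}
Fix the inputs outside a set $S$ of $l$ positions, and let $H_S$ be the corresponding invertible submatrix. Up to a constant, $f(x)$ equals $H_S(x_S+H_S^{-1}\Theta(x))$. The entries of $H_S^{-1}\tau$ lie in $L_\tau$, so adding this vector preserves $\tau$-weights. Hence $x_S\mapsto x_S+H_S^{-1}\Theta(x)$ is an involution.
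\end{proof}

\section{Randomly generated generators and main results}
In the random generator, the $m$ tuples are independent and uniform. The local function is fixed and $n$ tends to infinity.

\begin{theorem}\label{thm:main}
Let $f$ and $r$ be as in Example~\ref{ex:four}, \ref{ex:maj} or~\ref{ex:mds}, and fix $\epsilon\in(0,1)$. There is $c>0$ with the following property. If $m\le n^{r/2-\epsilon}$, then with probability $1-O(n^{-\epsilon/4})$ the random generator fools degree $d$ with error $2^{-n^{c/d}}$, simultaneously for all $1\le d\le\sqrt{c\log n}$.
\end{theorem}

The error is $n^{-\omega(1)}$ throughout this range. The four-letter generator also fools tests in odd characteristic.

\begin{theorem}\label{thm:odd}
Let $f$ be as in Example~\ref{ex:four}, fix $\epsilon\in(0,1)$, and let $m\le n^{k/2-\epsilon}$. Fix an odd prime $p$ and a degree $d$. There is $c'>0$ such that, with probability $1-O(n^{-\epsilon/4})$, for every polynomial $P\colon\{0,1\}^m\to\F_p$ of degree at most $d$, the statistical distance between $P(G(X))$ and $P(U)$ is at most $\exp(-\exp(c'\sqrt{\log n}))$.
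\end{theorem}

The birthday argument of~\cite{MST} shows that the exponent $r/2$ is optimal for Examples~\ref{ex:four} and~\ref{ex:mds}, and that no local function exceeds $k/2$ in this ensemble. We do not claim optimality for XOR-MAJ.

\begin{lemma}\label{lem:birthday}
Let $f$ be a local function on any finite alphabets that is not $j$-wise independent, where $1\le j\le k$. If $m=\omega(n^{j/2})$, then with probability $1-o(1)$ a test on two outputs has constant advantage. If $\Gamma$ is an $\F_2$-space, the test can be taken linear.
\end{lemma}
\begin{proof}
There are a set $S$ of $j$ positions and a real function $\chi$ of mean zero on $\Gamma$ such that $\psi:=\E[\chi(f(X))\mid X_S]$ is not identically zero. On an $\F_2$-space, take $\chi$ to be a character. By discarding constraints, assume also that $m=o(n^{(j+1)/2})$. With high probability, two constraints $a,a'$ agree in the positions $S$ and no two constraints share $j+1$ variables. The outputs then satisfy $\E[\chi(y_a)\chi(y_{a'})]=\E[\psi^2]>0$.
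\end{proof}

\begin{remark}
Four is the smallest input alphabet that allows the exponent $k/2$. Suppose that $f$ is $(k-1)$-wise independent, $|\Sigma|=q\in\{2,3\}$ and $|\Gamma|\ge2$. Then $|\Gamma|=q$ and $f$ is a bijection in each variable. Every permutation of $\F_q$ is affine, so $f$ is multiaffine with nowhere vanishing partial derivatives. A nonconstant multiaffine function has a zero, so $f$ is affine, and a linear test over $\F_q$ succeeds once $m>n$. For every other $f$ on these alphabets, Lemma~\ref{lem:birthday} applies with $j=k-1$.
\end{remark}

We use only the expansion of the graph. Put $\alpha:=k-r/2$. For an integer $t\ge4$ and $\gamma>0$, a graph is a \emph{$(t,\gamma)$-expander} if $|\partial T|\ge(\alpha+\gamma)|T|$ whenever $|T|\le t$.

\begin{theorem}\label{thm:exp}
For each of the three local functions there is a constant $C$ with the following property. On every $(t,\gamma)$-expander, $G$ fools degree $d$ with error $2^{-\kappa}$ for all positive integers $d,\kappa$ satisfying $(2^d\kappa)^{Cd}\le\gamma t$.
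\end{theorem}

\begin{lemma}\label{lem:random}
Fix $\epsilon\in(0,1)$ and let $m\le n^{r/2-\epsilon}$. With probability $1-O(n^{-\epsilon/4})$, the random graph is a $(t,\gamma)$-expander for $t=\lfloor n^{\epsilon/(2r)}\rfloor$ and $\gamma=\epsilon/2$.
\end{lemma}
\begin{proof}
Expose the $kj$ entries of $j\le t$ constraints one at a time. Each repeats an earlier entry with conditional probability at most $2kt/n$. A violation requires more than $(r/2-\gamma)j$ repetitions. The failure probability is therefore at most
$\sum_{j\ge1}\bigl(2^km(2kt/n)^{r/2-\gamma}\bigr)^j=O(n^{-\epsilon/4})$.
\end{proof}

To deduce Theorem~\ref{thm:main}, take $\kappa=\lceil n^{c/d}\rceil$. If $d\le\sqrt{c\log n}$, then $2^d\le n^{c/d}$, so $(2^d\kappa)^{Cd}\le n^{3cC}\le\gamma t$ for small $c$ and large $n$.

\section{Closed sets, peeling and shifts}
From now on the graph is a $(t,\gamma)$-expander. For $V\subseteq[n]$, let $I(V)$ be the set of constraints with $\partial a\subseteq V$, and let $O(V)$ be the set of all other constraints. The following closure operation is of a kind standard in proof complexity~\cite{AR,KMOW}.

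\begin{definition}[Closed and small sets]
A set $V$ is \emph{closed} if $|\partial T\setminus V|>\alpha|T|$ for every nonempty $T\subseteq O(V)$ with $|T|\le t/2$. It is \emph{$u$-small} if $|V|\le u+\alpha|T_0|$ for some $T_0\subseteq I(V)$ with $|T_0|\le t$.
\end{definition}

If $V$ is closed, each constraint in $O(V)$ has fewer than $r/2$ variables in $V$. In particular, $[n]\setminus V$ is a stopping set in the sense used in~\cite{MKWY}. A set of at most $u$ variables is $u$-small, and adding $j$ variables to a $u$-small set gives a $(u+j)$-small set.

\begin{lemma}\label{lem:closure}
Let $u\le\gamma t/2$. Every $u$-small set $V$ satisfies $|V|\le(\alpha+\gamma)u/\gamma$ and $|I(V)|\le t/2$, and is contained in a closed $u$-small set.
\end{lemma}
\begin{proof}
Expansion gives $(\alpha+\gamma)|T_0|\le|V|\le u+\alpha|T_0|$. Hence $|T_0|\le u/\gamma\le t/2$ and $|V|\le(\alpha+\gamma)u/\gamma$. By expansion again, $V$ cannot contain the variables of $\lfloor t/2\rfloor+1$ constraints. If $T$ violates closedness, then $V\cup\partial T$ is strictly larger and is $u$-small with witness $T_0\cup T$. Repeat until the set is closed.
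\end{proof}

\begin{lemma}[Peeling order]\label{lem:peel}
Let $V$ be closed, and let $T\subseteq O(V)$ with $|T|\le t/2$. Then $T$ can be ordered so that every $a\in T$ has at least $|\partial a\cap V|+k-r+1$ \emph{fresh} variables, meaning variables that lie neither in $V$ nor in an earlier constraint.
\end{lemma}
\begin{proof}
Let $n_a$ count the variables of $a$ that lie outside $V$ and in no other constraint of $T$. For nonempty $T$,
\[
(2k-r)|T|<2|\partial T\setminus V|\le\sum_{a\in T}(k+n_a-|\partial a\cap V|).
\]
Thus some $a$ has $n_a>|\partial a\cap V|+k-r$. Put it last and continue with $T\setminus\{a\}$.
\end{proof}

The empty set is closed. Hence, for an $(r-1)$-wise independent function, any set of at most $t/2$ outputs is jointly uniform.

We identify $\Sigma^V$ with the seeds that vanish outside $V$, and use the same convention for outputs.

\begin{definition}[Shift]
A vector $w\in\Gamma^{O(V)}$ is a \emph{$V$-shift}, realized by $x\in\Sigma^{[n]\setminus V}$, if
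\[
G(v+x)=G(v)+w\qquad\text{for all }v\in\Sigma^V.
\]
\end{definition}

Theorem~\ref{thm:exp} follows from the next two theorems, which are proved in Sections~\ref{sec:hit} and~\ref{sec:resample}.

\begin{theorem}[Shifts form a hitting set]\label{thm:hit}
Let $f$ be one of the three local functions. Let $V$ be closed and $u$-small, and let $u+kD\le\gamma t/2$. If a polynomial $R\colon\Gamma^{O(V)}\to\F_2$ of degree at most $D$ vanishes on all $V$-shifts, then it vanishes everywhere.
\end{theorem}

For a prime $p$, write $e(z):=\exp(2\pi\mathrm{i}z/p)$.

\begin{theorem}[Resampling at every point]\label{thm:resample}
Let $d,\kappa$ be positive integers, and let $F\colon\F_p^n\to\F_p$ have degree at most $d$. There is a subspace $A$ of dimension at most $32^d\kappa$, supported on at most $(32^d\kappa)^{d+1}$ coordinates, such that
\[
\bigl|\E_{h\in A}\,e(F(x+h))-\E\,e(F)\bigr|\le p^{-\kappa}\qquad\text{for every }x\in\F_p^n.
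\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $P$ have degree at most $d$. Then $F:=P\circ G$ has degree at most $d':=dk\log|\Sigma|$ in the seed bits. Put
\[
\Lambda:=32^{d'}\kappa,\qquad u:=\Lambda^{d'+1},\qquad D:=d(\Lambda+1)^{d'}.
\]
For a large constant $C$, the hypothesis gives $u+kD\le\gamma t/2$. Take $A$ from Theorem~\ref{thm:resample} with $p=2$. By Lemma~\ref{lem:closure}, there is a closed $u$-small set $V$ with $A\subseteq\Sigma^V$.

Fix $v\in\Sigma^V$ and $w_0\in\Gamma^{O(V)}$. For each $w$, the function $h\mapsto P(G(v+h)+w)$ on $A$ has degree at most $d'$. In a fixed basis of $A$ it is described by at most $(\Lambda+1)^{d'}$ coefficients $c_i(w)$. Each coefficient is a sum of values of this function, so it has degree at most $d$ in $w$. The polynomial
\[
R(w):=\prod_i\bigl(1+c_i(w)+c_i(w_0)\bigr)
\]
has degree at most $D$, and $R(w_0)=1$. By Theorem~\ref{thm:hit}, some $V$-shift $w$ has $R(w)=1$. If $x$ realizes $w$, then for all $h\in A$,
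\[
P(G(v+h)+w_0)=P(G(v+h)+w)=F(v+x+h).
\]
Consequently $\E_{h\in A}(-1)^{P(G(v+h)+w_0)}$ is within $2^{-\kappa}$ of $\E(-1)^F$.

Now average over uniform $v$ and $w_0$. The outputs in $I(V)$ are jointly uniform because $|I(V)|\le t/2$, and $w_0$ randomizes all the others. Thus $G(v+h)+w_0$ is uniform on $\Gamma^m$.
\end{proof}

\section{Polynomials vanishing on shifts}\label{sec:hit}
In this section, we prove Theorem~\ref{thm:hit}. For Examples~\ref{ex:four} and~\ref{ex:mds} we use induction on $D$, simultaneously for all $V$ and $u$. The case $D=0$ holds because $0$ is a shift.

Let $D\ge1$ and $a_0\in O(V)$. Choose a closed $(u+k)$-small set $V'\supseteq V\cup\partial a_0$, and put
\[
N:=V'\setminus V,\qquad T:=I(V')\setminus I(V).
\]
Then $a_0\in T$, $|T|\le t/2$, and $O(V)$ is the disjoint union of $T$ and $O(V')$. Suppose that $x\in\Sigma^N$ realizes a $V$-shift $h$ and that $x'$ realizes a $V'$-shift $w$. For $v\in\Sigma^V$,
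\[
G(v+x+x')=G(v+x)+w=G(v)+h+w.
\]
So both $w$ and $h+w$ are $V$-shifts. The polynomial $R(h+w)+R(w)$ has degree at most $D-1$ in $w$ and vanishes on all $V'$-shifts. The induction hypothesis gives
\begin{equation}\label{eq:invariance}
R(h+w)=R(w)\qquad\text{for all }w\in\Gamma^{O(V')}
\end{equation}
whenever $h$ is a $V$-shift realized in $\Sigma^N$.

\subsection{Four letters}
Here $\alpha=k/2$. Put $\theta:=\lceil k/2\rceil+1$. Let $\mathcal C$ be the linear space of $V$-shifts realized by seeds whose $s$-bits are all zero. Adding an element of $\mathcal C$ to a $V$-shift gives a $V$-shift. The induction hypothesis, applied to $R(w+c)+R(w)$ for $c\in\mathcal C$, shows that $R$ is invariant under $\mathcal C$. By Lemma~\ref{lem:peel}, the projection of $\mathcal C$ to any set of at most $t/2$ coordinates of $O(V)$ is onto.

Suppose that $|\partial a_0\setminus V|\ge\theta$. We assign $\theta$ variables to $a_0$ and $\lfloor k/2\rfloor$ variables to every other constraint of $T$. The assigned sets are to be disjoint, and each constraint receives its own variables outside $V$. To check Hall's condition, recall that $|\partial T'\setminus V|>k|T'|/2$ for nonempty $T'\subseteq T$. For even $k$, this gives the required $k|T'|/2+1$ variables. For odd $k$ and $|T'|\ge2$, it gives the required $\lfloor k/2\rfloor|T'|+2$ variables. Singletons are covered by closedness and the assumption on $a_0$.

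Set $s_i=1$ on the variables assigned to $a_0$, and set all other bits outside $V$ to zero. Whatever the values on $V$, the threshold term is $1$ at $a_0$. Every other constraint in $O(V)$ has at least $\lfloor k/2\rfloor$ zero $s$-bits, so its threshold term is $0$. In $G(v)$, all threshold terms on $O(V)$ are $0$. Hence this seed realizes the unit vector at $a_0$. Every vector of $\F_2^{O(V)}$ lies in $\mathcal C+\F_2^{O(V')}$, so~\eqref{eq:invariance} and invariance under $\mathcal C$ show that $R$ does not depend on the coordinate $a_0$.

Thus $R$ depends only on constraints with $k/2<|\partial a\setminus V|<\theta$. These exist only for odd $k$, and they have exactly $(k+1)/2$ variables outside $V$. By closedness, no two of them share such a variable. Therefore $\mathcal C$ projects onto all these coordinates simultaneously. It follows that $R$ is constant, and hence zero.

\subsection{MDS inverse image}
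For $x\in\Sigma^N$, put $Mx:=(Hx^{(a)})_{a\in T}$ and $M'x:=(Hx^{(a)})_{a\in O(V')}$. As a matrix over $\F$, $M$ has full row rank by Lemma~\ref{lem:peel}.

Call $x$ \emph{admissible} if, for every $a\in T$, the value $\Theta((v+x)^{(a)})$ does not depend on $v\in\Sigma^V$. No type fires on a tuple with at most $k/2$ special symbols. Since $V$ and $V'$ are closed, an admissible $x$ therefore realizes the shift $(\phi(x),M'x)$, where
\[
\phi(x):=Mx+(\Theta(x^{(a)}))_{a\in T}.
\]
For the same reason, an $x$ without special entries is admissible and has $\phi(x)=Mx$.

\begin{lemma}\label{lem:onto}
Every vector of $\Gamma^T$ equals $\phi(x)$ for some admissible $x$.
\end{lemma}
\begin{proof}
Assign the fresh variables in the order of Lemma~\ref{lem:peel}. Suppose that the current constraint has $j$ variables in $V$, so that it has at least $j+l$ fresh variables. If $j=0$, the MDS property gives the prescribed value, and there is no dependence on $v$.

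Let $j\ge1$, and let $W_\tau$ be the $\tau$-weight of the variables of this constraint that are already assigned. If $W_\tau+2j>k$ for some $\tau$, put $j$ fresh variables in $X_{\tau,2}$. Then $\tau$ fires regardless of the remaining inputs, and $l$ further fresh variables give the prescribed value.

Otherwise, choose the fresh variables uniformly subject to $Hx^{(a)}$ having the prescribed value. There are at least $l+1$ of them and any $l$ columns of $H$ are independent, so each is uniform on $\Sigma$. By~\eqref{eq:special}, some choice makes none of them special. Then no type fires for any $v$.
\end{proof}

\begin{lemma}\label{lem:free}
For every $i\in N$ there is $c^{(i)}\in\F^N$ with $Mc^{(i)}=0$ and $c^{(i)}_i\ne0$.
\end{lemma}
\begin{proof}
Otherwise the unit vector at $i$ is a combination of rows of $M$. Let $T'$ be the set of constraints whose rows are used. Each $a\in T'$ contributes a nonzero combination of rows of $H$, with support $S_a\subseteq\partial a$ of size at least $r$. A variable outside $V\cup\{i\}$ lies in none or in at least two of the sets $S_a$. Put $\sigma:=\sum_a|S_a|$ and $\sigma_V:=\sum_a|S_a\cap V|$. Then
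\[
|\partial T'\setminus V|\le(k|T'|-\sigma)+\frac{\sigma-\sigma_V+1}{2}\le\alpha|T'|+\frac{1-\sigma_V}{2}.
\]
Closedness forces $\sigma_V=0$. The entries of each contribution on $N$ then sum to zero, whereas those of a unit vector do not.
\end{proof}

\begin{lemma}\label{lem:span}
The vectors $x+\tilde x$, where $x,\tilde x$ are admissible and $\phi(x)=\phi(\tilde x)$, span $\Sigma^N$ over $\F_2$.
\end{lemma}
\begin{proof}
Let $K$ be their span. If $c\in\F^N$ satisfies $Mc=0$ and $g$ is a basis element of $\Sigma$, then $cg$ has no special entries and $\phi(cg)=0=\phi(0)$. Such vectors span the kernel of $M$ on $\Sigma^N$, so $K$ contains this kernel. It remains to find, for each $a\in T$ and each type $\tau$, an element of $K$ that $M$ maps to the vector $\tau_a$ with $\tau$ at $a$ and zero elsewhere.

Make two copies of each variable in $N$. Closedness gives $2|\partial T'\setminus V|\ge k|T'|+1$ for nonempty $T'\subseteq T$. By Hall's theorem, we can disjointly assign $k+1$ copies to $a$ and $k$ copies to every other constraint of $T$, each from its own variables. If $a$ receives $j\ge1$ copies of $i$, choose $x^0_i\in X_{\tau,j}$. Put $x^0_i=0$ otherwise. For every $v$, the type $\tau$ fires at $a$. At another constraint of $T$, the $\tau$-weight is at most $2k-k$, and other types receive weight only from $V$, so nothing fires. Thus $x^0$ is admissible and $\phi(x^0)=Mx^0+\tau_a$.

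Since $M$ has full row rank, there is $z\in L_\tau^N$ with $Mz=\tau_a$. The entries of $x:=x^0+z$ have the same weights as those of $x^0$, for all types. Hence $x$ is admissible and $\phi(x)=Mx^0$.

Next put
\[
\tilde x:=x^0+\sum_{i\in\partial a\setminus V}c^{(i)}\nu_i,
\]
where the $c^{(i)}$ come from Lemma~\ref{lem:free} and the $\nu_i\in\Sigma$ are independent and uniform. Each entry in $\partial a\setminus V$ is uniform. Every other entry is one of at most $|\F|^k$ linear combinations of the $\nu_i$, each of which is zero or uniform. By~\eqref{eq:special}, some choice leaves no special entry. Then $\phi(\tilde x)=Mx^0=\phi(x)$ and $M(x+\tilde x)=\tau_a$.
\end{proof}

Write the argument of $R$ as a pair in $\Gamma^T\times\Gamma^{O(V')}$. Equation~\eqref{eq:invariance} gives
\[
R(\phi(x),w)=R(0,w+M'x)
\]
for all $w$ and all admissible $x$. Hence $R(0,\cdot)$ is invariant under $M'(x+\tilde x)$ whenever $\phi(x)=\phi(\tilde x)$. By Lemma~\ref{lem:span}, it is invariant under the whole image of $M'$. Thus $R(\phi(x),w)=R(0,w)$, and Lemma~\ref{lem:onto} shows that $R$ does not depend on the coordinates in $T$. Since $a_0\in O(V)$ was arbitrary, $R$ is constant, and hence zero.

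\subsection{XOR-MAJ}
This case needs no induction. Suppose that $R\ne0$, and let $\prod_{a\in S}w_a$ be a monomial of largest degree in its multilinear expansion. Choose a closed $(u+kD)$-small set $V'\supseteq V\cup\partial S$, and put $T:=I(V')\setminus I(V)$. Let $\rho:=\lceil r/2\rceil$ and $\theta:=\lfloor k_2/2\rfloor+1$. Then $2\rho+2\le\theta\le k_2-\rho$.

By Hall's theorem, we can disjointly assign to every $a\in T$ exactly $k-\rho$ of its variables outside $V$. For each $a\in S$, choose $\theta$ of its assigned variables in majority positions and split them into two groups of sizes $\lfloor\theta/2\rfloor$ and $\lceil\theta/2\rceil$. Give the groups the values $\xi_a$ and $\xi'_a$ in $\F_2$. Set all other variables outside $V$ to zero.

Since $\lceil\theta/2\rceil+\rho<\theta$, the majority term at $a\in S$ equals $\xi_a\xi'_a$ for every $v$. Any other constraint in $O(V)$ has at most $\rho$ nonzero inputs, so its majority term is $0$. We obtain a $V$-shift whose coordinate $a$ is a linear form in $(\xi,\xi')$, plus $\xi_a\xi'_a$ if $a\in S$. Substitute this shift into $R$. Only the chosen monomial contributes to the coefficient of $\prod_{a\in S}\xi_a\xi'_a$, and it contributes $1$. So $R$ is nonzero on some shift, a contradiction. This completes the proof of Theorem~\ref{thm:hit}.

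\section{Resampling a low-degree polynomial}\label{sec:resample}
In this section, we prove Theorem~\ref{thm:resample}. Chattopadhyay, Hatami, Hosseini, Lovett and Zuckerman~\cite{CHHLZ} proved over $\F_2$ that resampling few coordinates reproduces the bias on average over the point $x$. We need every $x$, and a polylogarithmic dependence on the inverse error. Our proof combines their use of derivatives along a subspace with Viola's case distinction between biased and unbiased polynomials~\cite{Vio}. Recovering a biased polynomial from its derivatives goes back to~\cite{BV,KL}, and the low dimension of the space of derivatives along a subspace is used in~\cite{BL}.

\subsection{Three inequalities}
For a polynomial $Q$ on $\F_p^n$ and a subspace $A$, put
\[
\mu(Q):=\E\,e(Q),\qquad g_A(x):=\E_{h\in A}\,e(Q(x+h)),\qquad \err(Q,A):=\max_x|g_A(x)-\mu(Q)|.
\]
The error is at most $2$ and does not increase when $A$ is enlarged. Write $\Delta_hQ(x):=Q(x+h)-Q(x)$, and let $\|\cdot\|$ be the $L^2$ norm under the uniform distribution.

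\begin{lemma}
For subspaces $A,A',B$ and a linear form $\lambda$,
\begin{align}
\err(Q,A+A')&\le|\mu(Q)|+\|g_A\|+\bigl(\E_{h\in A}\err(\Delta_hQ,A')\bigr)^{1/2},\label{eq:one}\\
|\mu(Q-\lambda)|\err(Q,A)&\le2\err(Q-\lambda,B)+\E_{b\in B}\err(\lambda-\Delta_bQ,A),\label{eq:two}\\
\|g_A\|^4&\le\E_{b\in B}\bigl[|\mu(\Delta_bQ)|+\err(\Delta_bQ,A)\bigr].\label{eq:three}
\end{align}
\end{lemma}
\begin{proof}
We have $|g_A(y)|^2=\E_{h,h_1\in A}\,e(\Delta_hQ(y+h_1))$, and so $\|g_A\|^2=\E_{h\in A}\,\mu(\Delta_hQ)$. Therefore
\[
|g_{A+A'}(x)|^2\le\E_{h'\in A'}|g_A(x+h')|^2\le\|g_A\|^2+\E_{h\in A}\err(\Delta_hQ,A'),
\]
which gives~\eqref{eq:one}.

At every $y$, the value $\overline{\mu(Q-\lambda)}\,e(Q(y))$ is within $\err(Q-\lambda,B)$ of
\[
\E_{b\in B}\,e(\lambda(b))\,e\bigl((\lambda-\Delta_bQ)(y)\bigr).
\]
Comparing the averages over $x+A$ and over $\F_p^n$ gives~\eqref{eq:two}.

Finally, $\|g_A\|^2=\E_x\E_{h\in A}\E_{b\in B}\,\overline{g_A(x+b)}\,e(Q(x+b+h))$. The Cauchy--Schwarz inequality in $(x,h)$ and the bound $|g_A|\le1$ give
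\[
\|g_A\|^4\le\E_x\E_{b,b'\in B}\bigl|\E_{h\in A}\,e(\Delta_{b-b'}Q(x+b'+h))\bigr|,
\]
which implies~\eqref{eq:three}.
\end{proof}

\subsection{Random subspaces}
\begin{lemma}\label{lem:subspace}
If $Q$ has degree at most $j$ and $B$ is spanned by $ja$ independent uniform vectors, then $\E_B\err(Q,B)\le16p^{-a/2^j}$.
\end{lemma}
\begin{proof}
The case $j=0$ is trivial. For $j\ge1$, put $\eta:=16p^{-a/2^{j-1}}$. If $|\mu(Q)|\ge\sqrt\eta$, apply~\eqref{eq:two} with $\lambda=0$ and with $b$ ranging over the whole space. By induction, the expected error is at most $\eta/\sqrt\eta$.

Otherwise, write $B=B_1+B_2$, where $B_1$ is spanned by the first $a$ vectors and $B_2$ by the others. A nontrivial combination of the spanning vectors is uniform, and $\E_h\,\mu(\Delta_hQ)=|\mu(Q)|^2$ for uniform $h$. Hence $\E\|g_{B_1}\|^2\le|\mu(Q)|^2+p^{-a}\le2\eta$. By~\eqref{eq:one}, induction and Jensen's inequality, the expected error is at most $(2+\sqrt2)\sqrt\eta\le16p^{-a/2^j}$.
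\end{proof}

\subsection{Sparse subspaces}
Fix the polynomial $F$ of Theorem~\ref{thm:resample}. For a subspace $W$, call a function of $x$ \emph{$W$-measurable} if it is determined by $(F(x+h))_{h\in W}$. If $\dim W\le w$, this list is a polynomial of degree at most $d$ on $W$, so it takes at most $p^{(w+1)^d}$ values. Consequently, the $W$-measurable linear forms constitute a space of dimension at most $(w+1)^d$. Note also that if $Q$ is $W$-measurable and $b\in B$, then $Q(\cdot+b)$ is $(W+B)$-measurable.

\begin{lemma}\label{lem:sparse}
Let $1\le j\le d$, $\kappa\ge1$ and $\dim W\le w$. Let $Q$ be a random $W$-measurable polynomial of degree at most $j$, with any distribution. There is a subspace $A$, spanned by at most $32^j\kappa$ vectors of Hamming weight at most $(w+32^j\kappa)^d$, such that $\E_Q\err(Q,A)\le p^{-\kappa}$.
\end{lemma}
\begin{proof}
We use induction on $j$, for all $W$, $\kappa$ and distributions. For $j=1$, choose a set $S$ of at most $(w+1)^d$ coordinates such that no nonzero $W$-measurable linear form vanishes on $\F_p^S$. Let $A$ be spanned by $\kappa$ uniform vectors of $\F_p^S$. A constant $Q$ has error zero. A nonconstant $Q$ has error one with probability $p^{-\kappa}$, and error zero otherwise. So some choice of $A$ works.

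Let $j\ge2$, and put $\delta:=p^{-8\kappa}$ and $J:=16\cdot32^{j-1}\kappa$. For each $Q$, fix a linear form $\lambda_Q$ maximizing $|\mu(Q-\lambda_Q)|$. Call $Q$ \emph{structured} if this maximum is at least $\delta$. Independently of $Q$, let $B$ be spanned by $j2^j(16\kappa+4)\le J$ uniform vectors. By Lemma~\ref{lem:subspace}, the variable $\xi:=\err(Q-\lambda_Q,B)$ has expectation at most $\delta^2$.

Suppose that $Q$ is structured and $\xi<\delta/p$. For every $x$, the $(W+B)$-measurable quantity
\[
\E_{b\in B}\,e(Q(x+b)-\lambda_Q(b))
\]
is within $\xi$ of $e(\lambda_Q(x))\mu(Q-\lambda_Q)$. The $p$ possible values of the latter are at least $4\delta/p$ apart. Hence $\lambda_Q$ is $(W+B)$-measurable.

For fixed $B$, choose $b\in B$ uniformly. Put $Q':=\lambda_Q-\Delta_bQ$ in the case just described, and $Q':=\Delta_bQ$ otherwise. This is a random $(W+B)$-measurable polynomial of degree at most $j-1$. The induction hypothesis with $16\kappa$ gives $A_1$ with
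\[
\E_{Q,b}\err(Q',A_1)\le\delta^2.
\]
Apply it again to the $(W+A_1)$-measurable polynomial $\Delta_hQ$, with $h\in A_1$ uniform. This gives $A_2$ with
\[
\E_{Q,h}\err(\Delta_hQ,A_2)\le\delta^2.
\]
Each $A_i$ is spanned by at most $J$ vectors of weight at most $(w+2J)^d$. Since $2J=32^j\kappa$, the subspace $A:=A_1+A_2$ has the required form for every $B$.

We bound $\E_{B,Q}\err(Q,A)$ in three parts.
\begin{itemize}
\item Structured polynomials with $\xi\ge\delta/p$ contribute at most $2p\delta$, by Markov's inequality.
\item Structured polynomials with $\xi<\delta/p$ contribute at most $3\delta$, by~\eqref{eq:two} applied to $A_1$.
\item For an unstructured $Q$, Parseval's identity gives
\[
\E_{b\in\F_p^n}|\mu(\Delta_bQ)|^2=\sum_\lambda|\mu(Q-\lambda)|^4\le\delta^2.
\]
A random combination of the vectors spanning $B$ is trivial with probability at most $\delta^2$, and is uniform otherwise. Thus $\E_B\E_{b\in B}|\mu(\Delta_bQ)|\le\delta+\delta^2$. By~\eqref{eq:three}, unstructured polynomials contribute at most $3\delta$ to $\E\|g_{A_1}\|^4$. By~\eqref{eq:one} and Jensen's inequality, they contribute at most $2\delta+(3\delta)^{1/4}$ to the expected error.
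\end{itemize}
The total is at most $(2p+5)\delta+(3\delta)^{1/4}\le p^{-\kappa}$. Some choice of $B$ therefore works.
\end{proof}

Taking $W=\{0\}$, $j=d$ and $Q=F$ proves Theorem~\ref{thm:resample}.

\section{Tests in odd characteristic}
In this section, we prove Theorem~\ref{thm:odd} for every graph with the expansion of Lemma~\ref{lem:random}. Implicit constants depend on $k,\epsilon,p$ and $d$. We use the following result of Chattopadhyay, Hatami, Lee, Lovett, Tal and Viola.

\begin{lemma}[{\cite[Section~4]{CHLLTV}}]\label{lem:fourier}
There is an absolute constant $C_0$ such that the following holds. If $g\colon\{0,1\}^n\to\{0,1\}$ is a polynomial of degree at most $D$ over any field, then for every $j\ge1$ the sum of the level-$j$ Fourier coefficients of $(-1)^g$ has absolute value at most $(C_0D)^j$.
\end{lemma}

Condition on all the $s$-bits. The threshold terms become fixed bit flips, which can be absorbed into $P$ without increasing its degree. It remains to consider the $\F_2$-linear generator $G_0(z):=(\sum_{i\in\partial a}z_i)_a$. The polynomial $F:=P\circ G_0$ on $\{0,1\}^n$ has degree at most $dk$ over $\F_p$.

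We first transfer Theorem~\ref{thm:resample} to Boolean inputs by interpolation. For any Boolean-input polynomial $F'$ of degree at most $dk$, let $\mu_\rho(F')$ be the mean of $e(F')$ when the bits are independent and equal $1$ with probability $(1-\rho)/2$. Applying Lemma~\ref{lem:fourier} to the indicators $1-(F'-c)^{p-1}$ for $c\in\F_p$ gives
\[
\mu_\rho(F')=\sum_jW_j\rho^j,\qquad |W_j|\le C_1^j\quad(j\ge1),
\]
for a constant $C_1\ge1$. Choose the least $b$ with $p^b\ge16C_1\kappa$, and put $\rho_i:=(2i-1)/p^b$ for $i\in[\kappa]$. The Lagrange coefficients $\beta_i$ for evaluation at zero satisfy
$|\beta_i|=\prod_{j\ne i}\frac{2j-1}{2|j-i|}\le\binom{\kappa}{i}$.
Interpolation is exact below degree $\kappa$, so
\begin{equation}\label{eq:interp}
\Bigl|\mu_0(F')-\sum_i\beta_i\mu_{\rho_i}(F')\Bigr|\le2^\kappa\sum_{j\ge\kappa}8^{-j}\le2\cdot4^{-\kappa}.
\end{equation}

Since $p$ is odd, $(1-\rho_i)/2$ is a multiple of $p^{-b}$ strictly between $0$ and $1$. A bit with this probability is a function of $b$ uniform elements of $\F_p$. Substituting such functions turns $F$ into a polynomial of degree $O(\log\kappa)$. Apply Theorem~\ref{thm:resample} to it with error $p^{-2\kappa}$, for each $i$. In total, $u=\exp(O(\log^2\kappa))$ of the original variables are involved. Take $\kappa=\lceil\exp(c''\sqrt{\log n})\rceil$ for a small constant $c''>0$, and let $V$ be a closed $u$-small set containing these variables.

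For every fixing $x$ of the bits outside $V$, the restriction $F_x$ satisfies $|\mu_{\rho_i}(F_x)-\mu_{\rho_i}(F)|\le p^{-2\kappa}$ for all $i$. Applying~\eqref{eq:interp} to $F$ and to $F_x$ gives
\begin{equation}\label{eq:boolean}
|\mu_0(F_x)-\mu_0(F)|\le5\cdot4^{-\kappa}.
\end{equation}

The $V$-shifts of $G_0$ form the space $\mathcal C$ of Section~\ref{sec:hit}, whose projection to any set of at most $t/2$ coordinates of $O(V)$ is onto. Hence the functions $(-1)^{\sum_{a\in S}w_a}$ with $S\subseteq O(V)$ and $|S|\le t/4$ are distinct characters of $\mathcal C$. They are therefore linearly independent over $\F_p$. It follows that no nonzero multilinear polynomial over $\F_p$ of degree at most $t/4$ vanishes on $\mathcal C$.

The function $v\mapsto P(G_0(v)\oplus w)$ on $\{0,1\}^V$ has at most $(|V|+1)^{dk}$ coefficients $c_i(w)$, each of degree at most $d$ in $w$. For any $w_0\in\{0,1\}^{O(V)}$, the polynomial
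\[
\prod_i\bigl(1-(c_i(w)-c_i(w_0))^{p-1}\bigr)
\]
is nonzero at $w_0$. Its degree is $\exp(O(\log^2\kappa))\le t/4$ when $c''$ is small. So some shift gives the same function of $v$ as $w_0$ does. By~\eqref{eq:boolean}, $\E_v\,e(P(G_0(v)\oplus w_0))$ is within $5\cdot4^{-\kappa}$ of $\mu_0(F)$. Averaging over $w_0$, and then over the $s$-bits, gives
\[
|\E\,e(P(U))-\E\,e(P(G(X)))|\le5\cdot4^{-\kappa}.
\]
The same bound holds for every multiple of $P$. Fourier inversion on $\F_p$ proves Theorem~\ref{thm:odd}.

\section{Conclusion and discussion}
For the functions of Examples~\ref{ex:four} and~\ref{ex:mds}, the threshold exponent of the random generator is exactly $r/2$, both for linear tests and for polynomials over $\F_2$ of degree up to $\sqrt{c\log n}$. Thus the advantage of non-binary alphabets suggested in~\cite{MKWY} holds against these tests, and with one-bit outputs it begins at four letters.

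The method has two limits. Resampling few coordinates fails for some polynomials of degree $O(\log n)$~\cite{IPV}, so fooling $\mathsf{AC}^0[\oplus]$ at polynomial stretch needs a further idea. Moreover, we use only expansion, and Hair and Sahai~\cite{HS} constructed expanders on which XOR-MAJ is broken in polynomial time. It remains to determine the smallest alphabet on which a uniquely extendible constraint attains the exponent $k/2$, and whether Theorem~\ref{thm:odd} extends to the other two local functions.

\end{document}
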